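# Bend and Reflect: Exchangeability in the TVB Table and Confidence Sets with Bounded Total Coverage Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Trustworthy Variational Bayes (TVB) method of Liu and Li (2025) tabulates fractional variational fits to bootstrap replicates of one half of the data. Its tools are described as conformal, but its analysis uses no exchangeability. We ask whether any quantity involving the true parameter is exchangeable with the entries of the table. In regular models the answer, asymptotically, is the mirror image $2\hat\theta-\theta$ of the truth. A matching statement holds on the boundary of the parameter space if the replicates are fitted at half the fraction. This yields a rank-based confidence set for any tame, nowhere constant functional, with no differentiability condition and no tuning sequence. We prove that its absolute coverage errors, summed over all doublings of the sample size, are bounded uniformly in the parameter and over tame families of functionals. Subsampling and other consistent estimates of the critical value cannot have this property in general. We also prove an oracle inequality whose leading term is dimension-free. For mixture weights, the results hold over the whole closed simplex and for every fixed point of coordinate ascent.

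*Keywords:* variational Bayes, fractional posterior, sample splitting bootstrap, exchangeability, singular hypotheses, o-minimality

## 1 Introduction

Variational Bayes (VB) is fast, but its credible intervals are often too short. Liu and Li (2025) address this by raising the likelihood to a fraction $\omega$. They split the data in two, fit fractional VB to $B$ bootstrap replicates of the second half, and choose $\omega$ so that the resulting intervals cover the estimate from the first half at the nominal rate. The fits are stored in a *TVB table*, which is meant to be queried for any continuous functional $h(\theta)$.

Many natural queries are not regular. The largest mixture weight has a kink at ties, and a product of two coefficients has zero gradient at the origin. The entropy of the weights has infinite slope where a weight vanishes. At such points it can happen that no fraction gives correct coverage. Conformal methods avoid smoothness conditions by relying on exchangeability, which suggests the question studied here: *what is exchangeable with the replicates in the table?*

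Let $\hat\theta$ be the VB mean from the full data. In a regular model, the replicates are asymptotically exchangeable with $2\hat\theta-\theta$. This point is unobserved. However, if the level set of $h$ through $\theta$ is a cone with vertex $\theta$, then $2\hat\theta-\theta$ is exactly twice as far from it as $\hat\theta$ is. That distance can be computed for each candidate value of $h(\theta)$ and ranked among the distances of the replicates. We call the resulting confidence set $\mathcal C_n$ the *mirror set*.

A level set is generally not a cone at every scale. For tame functionals, which include all semialgebraic ones, we show that its departures from a cone are summable over scales, uniformly in the base point. The main consequence is

$$
\sup_{\theta}\ \sum_{j\ge0}\ \max_{2^j\le n<2^{j+1}}\Big|P_\theta\big(h(\theta)\in\mathcal C_n\big)-(1-\alpha)\Big|<\infty. \tag{1}
$$

Thus, however close $\theta$ is to a singularity or a boundary, coverage is appreciably wrong during only a bounded number of doublings of $n$. This is stronger than correct limiting coverage at each $\theta$. Subsampling has that pointwise property, yet for $h(\theta)=\theta_1\theta_2$ its nominal 95% coverage can stay below 78% for arbitrarily many consecutive doublings. The error also cannot vanish uniformly for all tame functionals unless root-$n$ accuracy is given up. We know of no earlier bound of the form (1) for a general root-$n$ procedure.

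Section 2 recalls the TVB table and the limits of tuning $\omega$. Section 3 introduces the mirror set and discusses related work. Section 4 states the main results, and Section 5 verifies their assumptions for two mixture models. Section 6 is a discussion, and Section 7 contains the proofs.

## 2 Preliminaries on Fractional Variational Bayes

Let $X_1,\dots,X_n$ be independent with law $P_\theta$, where $\theta\in\Theta\subset\mathbb R^p$. Uniform statements refer to a subset $\Theta_0\subset\Theta$. We write $Qf=\int f\,dQ$, and $d(x,H)$ for the Euclidean distance from a point to a set. The positive constants $C$ and $c$ may change from line to line, but never depend on $n$, $\theta$ or $h$.

For random vectors of fixed dimension, $A_n\simeq A_n'$ means that the Prokhorov distance between their laws is at most $Cn^{-c}$ for all $\theta\in\Theta_0$. By Strassen's theorem, this is equivalent to a coupling in which the vectors differ by at most $Cn^{-c}$ outside an event of probability $Cn^{-c}$. The relation is transitive and is preserved by uniformly Lipschitz maps.

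### 2.1 The TVB Table

Fractional VB (Yang, Pati and Bhattacharya, 2020) multiplies the expected complete-data log-likelihood and the entropy of the latent variables by a fraction. A fit depends on its data through two objects: the empirical measure $Q$, and the effective sample size $N$, which is the fraction times the number of points. Denote the variational mean by $\hat\theta(Q,N)$. All fits are taken to be measurable.

For each fraction on a grid, the TVB table stores the fit to the full data, the fit to one half $\mathbf X_1$, and the fits to $B$ bootstrap samples from the other half $\mathbf X_2$.

### 2.2 The Limits of Tuning the Fraction

The coverage estimate used by TVB need not converge to a constant. Take $X_i\sim N(\theta,1)$, a flat prior and $h(\theta)=\theta$, and put $z=\Phi^{-1}(1-\alpha/2)$. The $b$th replicate interval contains the mean $\bar X_1$ of the first half exactly when

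$$
\big|\sqrt2\,W+\sqrt{n/2}\,(\bar X^{(b)}-\bar X_2)\big|\le z/\sqrt\omega,\qquad W=\tfrac{\sqrt n}{2}(\bar X_2-\bar X_1)\sim N(0,1).
$$

By the bootstrap central limit theorem, as $n,B\to\infty$ the estimated coverage converges in law to $\Phi(z/\sqrt\omega-\sqrt2W)-\Phi(-z/\sqrt\omega-\sqrt2W)$. The conclusion of Theorem 1 of Liu and Li (2025) therefore fails in this model, and we do not use it.

For nonsmooth functionals, even a perfect estimate of coverage may not help.

**Proposition 1.** *Let $X_i\sim N(\theta,\mathrm{Id}_6)$, with prior $N(0,\mathrm{Id}_6)$ and $h(\theta)=\max_j\theta_j$. At $\theta=0$, for every $n$ and every data-dependent fraction, the equal-tailed 95% fractional VB interval has coverage at most $1/2$.*

We therefore keep the table and change the way it is read.

## 3 Mirror Calibration

### 3.1 The Exchangeability in the Table

Fix $\omega\in(0,1]$, a split ratio $\gamma\in(0,1/2]$, a level $\alpha\in(0,1)$, and an integer $B$ such that $\alpha(B+1)$ is an integer. Constants may depend on these choices.

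Let $\mathbf X_2$ be a random subset of $n_2=\lceil\gamma n\rceil$ observations, and let $\mathbf X_1$ be the rest. Let $Q_0$ be the empirical measure of all the data. Let $Q_1,\dots,Q_B$ be the empirical measures of independent bootstrap samples from $\mathbf X_2$, each of size $\ell=\lceil\gamma^2n/(1-\gamma)\rceil$. To these measures we attach the scales

$$
t_0=n^{-1/2},\qquad t_1=\dots=t_B=t_0/\gamma .
$$

Finally, let $U,\zeta_0,\dots,\zeta_B$ be independent $N(0,\mathrm{Id}_p)$ vectors, and define the exchangeable family

$$
V_b=\sqrt\gamma\,U+\sqrt{1-\gamma}\,\zeta_b,\qquad b=0,\dots,B.
$$

**Lemma 1 (Exchangeability).** *Suppose that under $P_\theta$ the vector $\xi_\theta(X_1)\in\mathbb R^p$ has mean zero, identity covariance, and fourth moment bounded over $\Theta_0$. Then*
$$(t_b^{-1}Q_b\xi_\theta)_{b=0}^B\simeq(V_b)_{b=0}^B .$$

For a sample mean and $\gamma=1/2$, the lemma rests on the identities

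$$
2\bar X-\theta=\bar X_2+(\bar X_1-\theta),\qquad \bar X^{(b)}=\bar X_2+(\bar X^{(b)}-\bar X_2).
$$

Given $\mathbf X_2$, the terms in parentheses are independent and have the same limiting law.

### 3.2 The Mirror Set

**Algorithm 1 (Mirror calibration).**

1. Compute $\hat\theta_b=\hat\theta(Q_b,\ \omega t_b^{-2})$ for $b=0,\dots,B$.
2. For a functional $h$ and a value $a\in h(\Theta)$, let $H_a=\{\vartheta\in\Theta:h(\vartheta)=a\}$, and compute
$$
D_b(a)=t_b^{-1}d(\hat\theta_b,H_a),\qquad R(a)=\#\{1\le b\le B:\ D_b(a)\ge D_0(a)\}.
$$
3. Return $\mathcal C_n=\{a\in h(\Theta):R(a)\ge\alpha(B+1)\}$.

Step 1 does not involve $h$. It fits the full data at fraction $\omega$ and, up to rounding, the replicates at fraction $(1-\gamma)\omega$. For $\gamma=1/2$, these fits are entries of any TVB table whose grid contains $\omega$ and $\omega/2$. There is no search over fractions, and $B=19$ is allowed at the 95% level.

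For example, let $h$ be linear and scalar on $\Theta=\mathbb R^p$, take $\gamma=1/2$, and put $\Delta_b=h(\hat\theta_b)-h(\hat\theta_0)$. Form the $B$ intervals with endpoints $h(\hat\theta_0)-\Delta_b$ and $h(\hat\theta_0)+\Delta_b/3$. Then $\mathcal C_n$ is the interval of points covered by at least $\alpha(B+1)$ of them.

### 3.3 Related Literature

Bootstrap calibration of a learning rate is due to Syring and Martin (2019). Sugasawa (2026) accelerates it, and Tanaka (2026) proves coverage at a selected rate for differentiable functionals. Han and Yang (2019) and Fan et al. (2025) correct VB by resampling in regular models. Pham, Le and Ho (2026) derive limit laws for VB in overfitted mixtures.

The ordinary bootstrap fails at kinks and boundaries (Dümbgen, 1993; Andrews, 2000), and credible intervals can fail at kinks as well (Kitagawa et al., 2020). Drton (2009) describes the limits of likelihood ratios at singularities through tangent cones. General remedies estimate the limit law consistently, by subsampling (Politis and Romano, 1994) or by estimating a directional derivative (Hong and Li, 2018; Fang and Santos, 2019). Namkoong (2026) treats empirical likelihood at kinks. These methods give pointwise coverage, and some control size locally or uniformly under convexity. Andrews and Guggenberger (2010) document the lack of uniformity of subsampling.

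Other methods secure validity at a different cost. Universal inference (Wasserman, Ramdas and Balakrishnan, 2020) is conservative. The incomplete U-statistics of Sturma, Drton and Leung (2022) are valid near singularities of estimable polynomials, but resolve the polynomial only to order $n^{-1/2}$. At a critical point, the mirror set resolves it to order $n^{-1}$. Luedtke and van der Laan (2018) handle maxima by choosing a direction on some observations and estimating along it on others. Special constructions exist for polyhedra (Cox and Shi, 2023) and for the product $\theta_1\theta_2$ (Miles and Chambaz, 2021).

We borrow two ideas. Ranking a statistic among copies that are independent given a common hub is the parallel method of Besag and Clifford (1989). Here the hub is $\mathbf X_2$. Bounding the number of scales at which a set is far from a cone is the idea behind quantitative stratification (Cheeger and Naber, 2013). We obtain the required monotonicity from o-minimality.

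## 4 Theoretical Results

Call a set or function *tame* if it is definable in a fixed o-minimal expansion of the real field (van den Dries, 1998). One may take the expansion by the exponential function (Wilkie, 1996). This covers all semialgebraic functions, and all functions built in finitely many steps from arithmetic, $\exp$, $\log$, case distinctions and optimization over tame sets.

**Assumption 1 (Tame functionals).** The family $\mathcal H=\{h_\eta\}$ of maps $\Theta\to\mathbb R^q$ has a finite-dimensional index, and $(\eta,\vartheta)\mapsto h_\eta(\vartheta)$ is tame. Every level set of every $h_\eta$ has empty interior in $\mathbb R^p$.

**Remark 1.** Continuity is not required. Examples include order statistics of the coordinates, eigenvalues of a symmetric matrix, entropy, and the family of all nonconstant polynomials of a given degree. The condition on level sets prevents ties.

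**Assumption 2 (Local expansion).** There is a tame map $M(\lambda,t,v)\in\mathbb R^p$, with $\lambda$ finite-dimensional, $t\in(0,1]$ and $v\in\mathbb R^p$, and there are points $\lambda(\theta)$ such that the maps $M_{\theta,t}=M(\lambda(\theta),t,\cdot)$ satisfy

$$
\big(t_b^{-1}(\hat\theta_b-\theta)\big)_{b=0}^B\simeq\big(M_{\theta,t_b}(V_b)\big)_{b=0}^B\qquad(n\ge\gamma^{-2}). \tag{2}
$$

Each $M_{\theta,t}$ is continuously differentiable with invertible derivative. For some $L\ge1$ and all $\theta\in\Theta_0$, $t$ and $v$,

$$
|M_{\theta,t}(v)|\le L(1+|v|),\qquad \|DM_{\theta,t}(v)^{-1}\|\le L(1+|v|)^L. \tag{3}
$$

**Remark 2.** Assumption 2 does not involve $h$, and the map $\theta\mapsto\lambda(\theta)$ may be arbitrary. In a regular model, $M_{\theta,t}(v)=I_\theta^{-1/2}v$, where $I_\theta$ is the Fisher information. Near a boundary, $M$ is nonlinear and depends on $t$ and $\omega$. Section 5 treats both cases.

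Correct coverage alone could be achieved by tossing a coin, so we also compare the procedure with an oracle. Let $F_{n,\theta}$ be the exact distribution function of $D_0(h(\theta))$ under $P_\theta$, and put

$$
p_n^{\mathrm{or}}=1-F_{n,\theta}\big(D_0(h(\theta))\big),\qquad \hat p_n=R(h(\theta))/B .
$$

**Theorem 1 (Bounded total coverage error).** *Under Assumptions 1 and 2, there are numbers $\varepsilon_n(\theta,h)\ge0$ with*

$$
\sup_{\theta\in\Theta_0,\ h\in\mathcal H}\ \sum_{j\ge0}\ \max_{2^j\le n<2^{j+1}}\varepsilon_n(\theta,h)\le C \tag{4}
$$

*such that the following hold for all $\theta\in\Theta_0$ and $h\in\mathcal H$.*

*(a) Coverage: for every $n$,*
$$\big|P_\theta(h(\theta)\in\mathcal C_n)-(1-\alpha)\big|\le\varepsilon_n(\theta,h).$$

*(b) Oracle inequality: for every $n$,*
$$
E_\theta\big(\hat p_n-p_n^{\mathrm{or}}\big)^2\le\frac16\Big(\gamma+\frac1B\Big)+\varepsilon_n(\theta,h).
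$$

*(c) Accuracy: $\sup_{a\in\mathcal C_n}d(\theta,H_a)=O_P(n^{-1/2})$, uniformly in $\theta$ and $h$.*

**Remark 3.** The first term in (b) does not depend on the dimension, the model or the type of singularity. It can be made as small as desired by a fixed choice of $\gamma$ and $B$, at the price of a larger constant in (4).

Part (c) shows that the set adapts to the local rate. If $|h(\vartheta)-h(\theta)|=O(|\vartheta-\theta|^r)$ near $\theta$, then $\mathcal C_n$ has diameter $O_P(n^{-r/2})$, although the algorithm does not use $r$.

The following is immediate from (4) and part (a).

**Corollary 1.** *The coverage of $\mathcal C_n$ tends to $1-\alpha$ at every $\theta\in\Theta_0$. For every $\delta>0$, the sample sizes at which the coverage error exceeds $\delta$ lie in at most $C/\delta$ of the blocks $[2^j,2^{j+1})$, whatever $\theta$ and $h$ are.*

Theorem 1 leaves two kinds of slack: a positive term in the oracle inequality, and a coverage error that is summable rather than uniformly small. No procedure can remove either one and keep the other conclusions.

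**Theorem 2 (Neither slack can be removed).** *Let $X_i\sim N(\theta,\mathrm{Id}_2)$, with $\Theta=\mathbb R^2$, $\Theta_0=[-1,1]^2$ and $\hat\theta_0=\bar X$. Let $\mathcal C_n'$ be any confidence sets, possibly randomized.*

*(a) Let $h(\theta)=\theta_1\theta_2$. Suppose that at $\theta=0$ the events $\{0\notin\mathcal C_n'\}$ and $\{p_n^{\mathrm{or}}\le\alpha\}$ agree with probability tending to one. Then, for every $J$ and $\delta>0$, there are a point $\theta\in\Theta_0$ and $J$ consecutive blocks throughout which the coverage is at most $1-\sqrt\alpha+\delta$. In particular, (1) fails.*

*(b) Let $h(\theta)=\max(\theta_1,\theta_2)$. If the coverage tends to $1-\alpha$ uniformly on $\Theta_0$, then $\sup_{a\in\mathcal C_n'}|a-h(\theta)|$ is not $O_P(n^{-1/2})$ uniformly on $\Theta_0$.*

**Remark 4.** Part (a) applies whenever $D_0$ is compared with a consistent estimate of its critical value. This includes subsampling, the $m$ out of $n$ bootstrap and the numerical delta method. At $\alpha=0.05$ we have $1-\sqrt\alpha\approx0.776$. By Lemma 1, the mirror set based on sample means satisfies Theorem 1 in the same model.

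Theorem 2 serves as a benchmark, and its arguments are known. Part (a) uses drifting parameters as in Andrews and Guggenberger (2010). Part (b) uses the smoothness of power functions as in Andrews (2012) and Hirano and Porter (2012).

## 5 Two Examples: Gaussian Mixtures and Mixture Weights on the Closed Simplex

### 5.1 Gaussian Mixture Model

Consider the Gaussian mixture with Dirichlet and Gaussian–Wishart priors, fitted by the fractional coordinate ascent (CAVI) updates in Algorithm 3 of Liu and Li (2025). Let $\theta$ collect the free weights, the means and the precision matrices. Let $\Theta_0$ be a compact set of parameters with positive weights and distinct components. Because labels can switch, the fits must be localized.

**Proposition 2.** *There is a $\delta>0$ with the following property. Suppose that, outside an event of probability $Cn^{-c}$, all $B+1$ fits are CAVI fixed points with $|\hat\theta_b-\theta|\le\delta$. Then Assumption 2 holds with $M_{\theta,t}(v)=I_\theta^{-1/2}v$.*

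Theorem 1 then covers, for example, the largest weight and the smallest distance between component means, at and near ties.

### 5.2 Mixture Weights on the Closed Simplex

The second example needs no localization and includes the boundary. Let $f_1,\dots,f_K$ be known, positive, linearly independent densities such that

$$
\int\max_{j,k}(f_j/f_k)^6\,f_l<\infty,\qquad l=1,\dots,K. \tag{5}
$$

Gaussian densities with distinct means and a common covariance qualify. The data have density $f_\theta=\sum_k\theta_kf_k$. Both $\Theta$ and $\Theta_0$ are the closed simplex, whose affine hull we identify isometrically with $\mathbb R^{K-1}$.

Under a symmetric Dirichlet$(\alpha_0)$ prior, the variational law of $\theta$ is Dirichlet with parameters $\alpha_0+Np_k$. With $\psi$ the digamma function, the CAVI fixed point equations and the variational mean are

$$
p_k=Qr_k,\qquad r_k(x)\propto e^{\psi(\alpha_0+Np_k)}f_k(x),\qquad \hat\theta(Q,N)_k=\frac{\alpha_0+Np_k}{K\alpha_0+N}, \tag{6}
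$$

where the responsibilities $r_k(x)$ sum to one over $k$.

**Theorem 3.** *Let $\alpha_0>1/2$ and assume (5). For any choice of solutions of (6), Assumption 2 holds on the closed simplex. Hence Theorem 1 holds there for every family satisfying Assumption 1.*

**Remark 5 (The bend is forced).** Take $K=2$, $\theta=(1,0)$ and $h(\theta)=\theta_2$. Equation (14) below shows that $D_0$ converges in law to

$$
\frac{V_0+\sqrt{V_0^2+4(\alpha_0-\frac12)/\omega}}{2\sqrt{I_\theta}}.
$$

If the replicates are fitted at fraction $(1-\gamma)\omega'$, their distances converge jointly to the same expression with $(V_b,\omega')$ in place of $(V_0,\omega)$. This expression is strictly monotone in the fraction, and $(V_0,\dots,V_B)$ has full support. The limiting coverage is therefore $1-\alpha$ only if $\omega'=\omega$. With an even split, the replicates must be fitted at exactly half the fraction used for the full data.

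## 6 Discussion

The TVB table supports a rank argument once the full-data fit is compared with suitably bent replicates. That argument does not require a consistent estimate of a limit law. It compares the geometry of a level set at two scales with a fixed ratio, and a tame set changes appreciably across such pairs only a bounded number of times. Subsampling compares scales whose ratio diverges, so a single change in the geometry affects an unbounded number of doublings.

The guarantee has limits. The mirror set may undercover during the exceptional blocks, so a conservative method is preferable if coverage must be at least nominal at every $n$. We have not computed the constant in (4), and we report no numerical experiments. The set depends on the random split and need not be connected. Evaluating it requires distances to level sets, which can be a nonconvex problem.

A natural next case is the overfitted mixture with unknown components. Its limits (Pham, Le and Ho, 2026) can involve an infinite-dimensional Gaussian process, which Assumption 2 does not cover.

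## 7 Proof

**Proof of Proposition 1.** With $N=\omega n$, the fractional posterior is Gaussian with mean $N\bar X/(N+1)$ and covariance $\mathrm{Id}_6/(N+1)$. It is a product law, so it equals its mean-field approximation. Its mass on $\{h\le0\}$ is $\prod_j\Phi(-s\bar X_j)$, where $s=N/\sqrt{N+1}$ and $\bar X_j$ here denotes the $j$th coordinate of $\bar X$.

If $\sum_j\bar X_j\ge0$, concavity of $\log\Phi$ bounds this mass by $\Phi(0)^6=1/64<0.025$, for every $\omega$. The interval then excludes $0$. This event has probability $1/2$. ∎

**Proof of Lemma 1.** Let $n_1=n-n_2$, and let $\mathbb P_1,\mathbb P_2$ be the empirical measures of $\mathbf X_1,\mathbf X_2$. Put

$$
U_n=\sqrt{n_2}\,\mathbb P_2\xi_\theta,\qquad Y_0=\sqrt{n_1}\,\mathbb P_1\xi_\theta,\qquad Y_b=\sqrt\ell\,(Q_b-\mathbb P_2)\xi_\theta\quad(b\ge1).
$$

Then

$$
t_0^{-1}Q_0\xi_\theta=\sqrt{n_2/n}\;U_n+\sqrt{n_1/n}\;Y_0,\qquad
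t_b^{-1}Q_b\xi_\theta=\gamma\sqrt{n/n_2}\;U_n+\gamma\sqrt{n/\ell}\;Y_b .
$$

In both formulas the coefficients are $\sqrt\gamma+O(1/n)$ and $\sqrt{1-\gamma}+O(1/n)$. It suffices to show that $(U_n,Y_0,\dots,Y_B)\simeq(U,\zeta_0,\dots,\zeta_B)$.

We use Yurinskii's coupling (Pollard, 2002, Chapter 10). Let $S$ be a sum of independent centred vectors in $\mathbb R^p$ whose third absolute moments sum to $\beta$. For every $\delta>0$, it can be coupled with a centred Gaussian $S'$ of the same covariance so that
$$P(|S-S'|>3\delta)\le Cx(1+|\log x|/p),\qquad x=p\beta\delta^{-3}.$$
If $\beta\le Cn^{-9/20}$, the choice $\delta=n^{-1/10}$ gives a polynomially small Prokhorov distance. This applies to $U_n$ and $Y_0$.

By the Chebyshev and Markov inequalities, outside an event of probability $Cn^{-1/20}$, the covariance of $\xi_\theta$ under $\mathbb P_2$ is within $n^{-1/4}$ of the identity and $\mathbb P_2|\xi_\theta|^3\le n^{1/20}$. For such $\mathbf X_2$, the vectors $Y_0,\dots,Y_B$ are conditionally independent, and each conditional law is within $Cn^{-c}$ of $N(0,\mathrm{Id}_p)$.

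Integrating the defining inequality of the Prokhorov distance over $\mathbf X_2$ gives $(U_n,Y_0,\dots,Y_B)\simeq(U_n,\zeta_0,\dots,\zeta_B)$, with the $\zeta_b$ independent of $U_n$. Finally, replace $U_n$ by $U$. ∎

Theorem 1 needs one geometric lemma. Fix $\theta\in\Theta_0$ and $h\in\mathcal H$, and define

$$
S_t=(H_{h(\theta)}-\theta)/t,\qquad g_t(v)=d\big(M_{\theta,t}(v),S_t\big).
$$

Since $0\in S_t$, the bound (3) gives $0\le g_t(v)\le L(1+|v|)$.

We use three standard facts (van den Dries, 1998, Chapters 1, 3 and 4).

- **(F1)** A function defined from tame functions by a first-order formula is tame. This includes infima over tame sets.
- **(F2)** If $f(y,s)$ is tame and real-valued, with $s\in\mathbb R$, there is an integer $m$ with the following property. For every $y$, the domain of $f(y,\cdot)$ splits into at most $m$ intervals or points, on each of which $f(y,\cdot)$ is monotone. This is the monotonicity theorem combined with uniform finiteness.
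- **(F3)** The closure of a tame set with empty interior has Lebesgue measure zero.

**Lemma 2.** *The following hold uniformly in $\theta$ and $h$.*

*(a) For every $v$, the total variation of $t\mapsto g_t(v)$ on $(0,1]$ is at most $C(1+|v|)$.*

*(b) Let $V\sim N(\mu,\sigma^2\mathrm{Id}_p)$ with $1-\gamma\le\sigma^2\le1$. For every $t\in(0,1]$ and every interval $\mathcal J$,*
$$
P\big(g_t(V)\in\mathcal J\big)\le C(1+|\mu|)^L\,|\mathcal J| .
$$

*Proof.* By (F1), the function

$$
(\eta,\theta,\lambda,t,v)\mapsto t^{-1}\inf\big\{|\theta+tM(\lambda,t,v)-\vartheta|:\ \vartheta\in\Theta,\ h_\eta(\vartheta)=h_\eta(\theta)\big\}
$$

is tame. It equals $g_t(v)$ when $\lambda=\lambda(\theta)$ and $h_\eta=h$. By (F2), a single integer $m$ bounds its number of monotone pieces in $t$, and in each coordinate $v_i$, for all values of the other arguments.

For (a), each piece contributes at most $L(1+|v|)$ to the variation, and so does each passage from one piece to the next. The total is at most $2mL(1+|v|)$.

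For (b), the closure of $S_t$ is null by (F3). Off that closure, the Lipschitz function $d(\cdot,S_t)$ has a gradient of norm one almost everywhere. The map $M_{\theta,t}$ is a local diffeomorphism, so preimages of null sets are null. The chain rule and (3) give, for almost every $v$,

$$
1\le L(1+|v|)^L|\nabla g_t(v)|\le L(1+|v|)^L\sum_{i=1}^p|\partial_ig_t(v)|.
$$

The density of $V$, multiplied by $(1+|v|)^L$, is at most $C(1+|\mu|)^Le^{-|v-\mu|^2/4}$. Hence

$$
P\big(g_t(V)\in\mathcal J\big)\le C(1+|\mu|)^L\sum_{i=1}^p\int e^{-|v_{-i}-\mu_{-i}|^2/4}\left(\int\mathbf 1\{g_t\in\mathcal J\}\,|\partial_ig_t|\,dv_i\right)dv_{-i}.
$$

Along each coordinate line, $g_t$ is locally Lipschitz and has at most $m$ monotone pieces. The inner integral is therefore at most $m|\mathcal J|$. ∎

**Proof of Theorem 1.** Set $\varepsilon_n=1$ on the finitely many blocks with $2^j<\gamma^{-2}$, where (a) and (b) are then trivial. On the other blocks all $t_b\le1$. Abbreviate $D_b=D_b(h(\theta))$ and $R=R(h(\theta))$. Define

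$$
G_b=g_{t_0}(V_b),\qquad G_b'=g_{t_0/\gamma}(V_b),\qquad R^\circ=\#\{1\le b\le B:G_b\ge G_0\},
$$

and

$$
e_n=E\big[(1+|V_1|)^L\,|G_1-G_1'|\big].
$$

*Step 1: the ideal rank is uniform.* The variables $G_0,\dots,G_B$ are exchangeable. For $b\ge1$, the law of $V_0$ given $V_b$ is $N(\gamma V_b,(1-\gamma^2)\mathrm{Id}_p)$. Lemma 2(b) shows that ties have probability zero. Thus $R^\circ$ is uniform on $\{0,\dots,B\}$, and

$$
P\big(R^\circ\ge\alpha(B+1)\big)=1-\alpha. \tag{7}
$$

*Step 2: comparison with the actual rank.* We have $D_b=d\big(t_b^{-1}(\hat\theta_b-\theta),S_{t_b}\big)$, and distance functions are 1-Lipschitz. By (2), there is a coupling such that, outside an event of probability $\rho_n=Cn^{-c}$,

$$
|D_0-G_0|\le\rho_n,\qquad |D_b-G_b'|\le\rho_n\quad(1\le b\le B). \tag{8}
$$

When (8) holds, the indicators of $D_b\ge D_0$ and $G_b\ge G_0$ can differ only if

$$
|G_0-G_b|\le2\rho_n+|G_b-G_b'|.
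$$

Given $V_b$, this confines $G_0$ to a fixed interval. Apply Lemma 2(b) conditionally on $V_b$ and sum over $b$ to obtain

$$
P(R\ne R^\circ)\le C(\rho_n+e_n). \tag{9}
$$

By (7) and (9), part (a) holds with $\varepsilon_n=C(\rho_n+e_n)$.

*Step 3: summation over scales.* The contribution of $\rho_n$ to (4) is a convergent geometric series. For the other term, choose any $n_j\in[2^j,2^{j+1})$ in each block. Both $n_j^{-1/2}$ and $n_j^{-1/2}/\gamma$ lie in

$$
T_j=\big[2^{-(j+1)/2},\ 2^{-j/2}/\gamma\big]\subset(0,1].
$$

Let $J=1+\lceil2\log_2(1/\gamma)\rceil$. The intervals $T_j$ with $j$ in a fixed residue class modulo $J$ have disjoint interiors. By Lemma 2(a), for every $v$,

$$
\sum_j\Big|g_{n_j^{-1/2}}(v)-g_{n_j^{-1/2}/\gamma}(v)\Big|\le CJ(1+|v|).
$$

Multiply by $(1+|v|)^L$ and integrate against $N(0,\mathrm{Id}_p)$. This gives $\sum_je_{n_j}\le CJ$. Choosing each $n_j$ to maximize $e_n$ on its block proves (4).

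*Step 4: the oracle inequality.* Let $F$ be the distribution function of $G_0$, and let $F_U$ be its conditional distribution function given $U$. Both are continuous by Lemma 2(b), and $F$ is $C$-Lipschitz.

Given $(U,\zeta_0)$, the rank $R^\circ$ is binomial with success probability $1-F_U(G_0)$. This probability is uniformly distributed on $(0,1)$. Therefore

$$
E\big(R^\circ/B-1+F(G_0)\big)^2=\frac1{6B}+E\int(F_U-F)^2\,dF_U .
$$

The function $F_U-F$ is continuous, has bounded variation and vanishes at $\pm\infty$. Hence $\int(F_U-F)^2\,d(F_U-F)=0$, and the last term equals

$$
E\int(F_U-F)^2\,dF=\int\operatorname{Var}\big(F_U(x)\big)\,dF(x).
$$

Conditioning a function of $V_0$ on $U$ multiplies its Hermite coefficients of degree $r$ by $\gamma^{r/2}$. This gives Gebelein's inequality, $\operatorname{Var}(F_U(x))\le\gamma F(x)(1-F(x))$. The integral is thus at most $\gamma/6$.

By (8) and the Lipschitz property of $F$, we have $\|F_{n,\theta}-F\|_\infty\le C\rho_n$ and $E|F_{n,\theta}(D_0)-F(G_0)|\le C\rho_n$. All the p-values lie in $[0,1]$. Together with (9), these bounds prove (b), after enlarging the constant in $\varepsilon_n$.

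*Step 5: accuracy.* If $a\in\mathcal C_n$, then $R(a)\ge1$. For some $b\ge1$, therefore,

$$
d(\hat\theta_0,H_a)\le\gamma\,d(\hat\theta_b,H_a)\le\gamma\,d(\hat\theta_0,H_a)+\gamma|\hat\theta_b-\hat\theta_0|.
$$

It follows that

$$
\sup_{a\in\mathcal C_n}d(\theta,H_a)\le|\hat\theta_0-\theta|+\frac\gamma{1-\gamma}\max_b|\hat\theta_b-\hat\theta_0|.
$$

By (2) and (3), the right side is uniformly $O_P(n^{-1/2})$. ∎

**Proof of Theorem 2.** (a) Let $Z\sim N(0,1)$, and define $z_0$ by $P(|Z|\ge z_0)=\sqrt\alpha$. The statistic $D_0(0)$ is the smaller absolute coordinate of $\sqrt n\bar X$. At $\theta=0$, the oracle rejects when $D_0(0)\ge z_0$. Let $A_n$ be the event that this decision differs from $\{0\notin\mathcal C_n'\}$. By assumption, $P_0(A_n)\to0$.

Choose $r>0$ so that $\sqrt\alpha\,P(|Z+r'|\ge z_0)\ge\sqrt\alpha-\delta/2$ for all $r'\ge r$. Take $\theta=(r2^{-j/2},0)$, so that $h(\theta)=0$. For $2^j\le n<2^{j+J}$ we then have $P_\theta(D_0(0)\ge z_0)\ge\sqrt\alpha-\delta/2$.

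The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives

$$
P_\theta(A_n)\le e^{n|\theta|^2/2}P_0(A_n)^{1/2}\le e^{r^22^{J-1}}P_0(A_n)^{1/2}.
$$

For large $j$, we have $\theta\in\Theta_0$ and this bound is at most $\delta/2$ throughout the range of $n$. The claim follows.

(b) By sufficiency, $P_{u/\sqrt n}(0\in\mathcal C_n')=E\phi_n(u+Z)$ for some $\phi_n:\mathbb R^2\to[0,1]$, where now $Z\sim N(0,\mathrm{Id}_2)$. Along a subsequence, $\phi_n$ converges in the weak-star topology of $L^\infty$ to some $\phi$. The probabilities then converge for every $u$ to the real-analytic function $\beta(u)=E\phi(u+Z)$.

Uniformly correct coverage gives $\beta(r,0)=1-\alpha$ for all $r\le0$. By analyticity, the same holds for all $r$. At $\theta=(r/\sqrt n,0)$ with $r>0$, the set thus contains a point at distance $r/\sqrt n$ from $h(\theta)$ with probability tending to $1-\alpha$ along the subsequence. Since $r$ is arbitrary, the claim follows. ∎

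The two examples share a Taylor expansion. Let $s_\vartheta$ be the score and $\dot s_\vartheta$ its derivative. Suppose that $I_\theta$ is uniformly positive definite and that $P_\theta|s_\theta|^4$ and $P_\theta\|\dot s_\theta\|^2$ are uniformly bounded. Suppose also that, on the segments considered, the second derivatives of $s_\vartheta$ are bounded by a function $\Psi(x)$ with $P_\theta\Psi^2\le C$.

Let $(Q,t)$ be any of the pairs $(Q_b,t_b)$, and put $N=\omega t^{-2}$ and $y=t^{-1}Qs_\theta$. For every square-integrable $f$,
$$E(Qf-P_\theta f)^2\le(n_2^{-1}+\ell^{-1})P_\theta f^2.$$
By Chebyshev's inequality, outside an event of probability $Cn^{-1/10}$, all $B+1$ measures satisfy

$$
|y|\le n^{1/20},\qquad\|Q\dot s_\theta+I_\theta\|\le n^{-9/20},\qquad Q\Psi\le C. \tag{10}
$$

When (10) holds, Taylor's theorem gives

$$
t^{-1}Qs_{\theta+tu}=y-I_\theta u+O\big(n^{-9/20}|u|+t|u|^2\big). \tag{11}
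$$

In both proofs below we may assume that $n$ is large.

**Proof of Proposition 2.** Nonzero polynomial multiples of distinct Gaussian densities are linearly independent, so $I_\theta$ is positive definite, uniformly on $\Theta_0$. On a compact neighbourhood of $\Theta_0$, the first three derivatives of the log density are bounded by a polynomial in $|x|$. Thus (10) and (11) apply.

Consider a fixed point whose variational mean $(\hat\pi_k,m_k,\Lambda_k)_k$ lies within a small $\delta$ of $\theta$. Its effective counts are then of order $N$. Since $\psi(x)=\log x+O(1/x)$, its responsibilities $r_k$ are exactly the class probabilities of a Gaussian mixture with parameter $\tilde\theta=(w_k,m_k,\Lambda_k)_k$, where $w=\hat\pi+O(1/N)$.

Let $\bar x_k$ and $\mathbf S_k$ be the mean and covariance of the data weighted by $r_k$. The remaining CAVI equations give

$$
Qr_k=w_k+O(1/N),\qquad\bar x_k=m_k+O(1/N),\qquad\mathbf S_k=\Lambda_k^{-1}+O(1/N).
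$$

Up to constant factors, the blocks of $Qs_{\tilde\theta}$ are

$$
\frac{Qr_k}{w_k}-\frac{Qr_K}{w_K},\qquad (Qr_k)\Lambda_k(\bar x_k-m_k),\qquad (Qr_k)\big\{\Lambda_k^{-1}-\mathbf S_k-(\bar x_k-m_k)(\bar x_k-m_k)^\top\big\}.
$$

Each is $O(1/N)$.

Write $\tilde\theta=\theta+tu$. The left side of (11) is $O(t)$, and $t|u|\le2\delta$. For small $\delta$ the remainder can be absorbed into $I_\theta u$, which gives $|u|\le Cn^{1/20}$. Substituting this bound into (11) gives $u=I_\theta^{-1}y+O(n^{-2/5})$.

Lemma 1 with $\xi_\theta=I_\theta^{-1/2}s_\theta$ now yields (2). The other conditions hold for $M(\lambda,t,v)=\lambda v$ and $\lambda(\theta)=I_\theta^{-1/2}$. ∎

**Proof of Theorem 3.** Let $\Pi$ be the orthogonal projection onto $T=\{u\in\mathbb R^K:\sum_ku_k=0\}$, and let $\mathbf f=(f_1,\dots,f_K)^\top$. All matrices below act on $T$. We have $s_w=\Pi\mathbf f/f_w$ and $\dot s_w=-s_ws_w^\top$. Since $f_\theta>0$, the identity $P_\theta s_\theta=0$ holds on the boundary too. Condition (5) supplies the moment bounds for (10) and (11) on the whole simplex.

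For every $w$ in the simplex,

$$
-\dot s_w\succeq A:=\frac{(\Pi\mathbf f)(\Pi\mathbf f)^\top}{(\max_kf_k)^2}.
$$

The matrix function $A$ is bounded. Linear independence and positivity of the densities give $I_\theta\succeq P_\theta A\succeq2\mu\,\mathrm{Id}$ for a fixed $\mu>0$. We add the condition $QA\succeq\mu\,\mathrm{Id}$ to (10), at a cost of $O(1/n)$ in probability, and work on the resulting event.

*Step 1: a barrier equation.* For $x\ge\alpha_0>1/2$,

$$
x-\tfrac12<e^{\psi(x)}\le x-\tfrac12+C/x .
$$

The upper bound follows from $\psi(x)=\log x-1/(2x)+O(x^{-2})$. For the lower bound, $\psi'(x)=\sum_{j\ge0}(x+j)^{-2}<(x-\frac12)^{-1}$, so $\psi(x)-\log(x-\frac12)$ decreases to zero.

Put $\kappa=\alpha_0-\frac12$. At any solution of (6),

$$
e^{\psi(\alpha_0+Np_k)}=Np_k+\kappa_k,\qquad \kappa<\kappa_k\le\kappa+\frac C{1+Np_k}. \tag{12}
$$

Define $w_k=(Np_k+\kappa_k)/(N+\sum_j\kappa_j)>0$. Then $w=\hat\theta(Q,N)+O(1/N)$ and $r_k=w_kf_k/f_w$. The equation $p_k=Qr_k$ becomes

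$$
NQ(f_k/f_w)+\kappa_k/w_k=N+\textstyle\sum_j\kappa_j,\qquad k=1,\dots,K.
$$

Write $w=\theta+tu$ and $x_k=w_k/t=u_k+\theta_k/t$. Applying $\Pi$ and dividing by $Nt$ gives

$$
t^{-1}Qs_w+\omega^{-1}\Pi(\kappa_k/x_k)_k=0. \tag{13}
$$

*Step 2: bounds on every fixed point.* Take the inner product of (13) with $u$. Use $-Q\dot s\succeq\mu\,\mathrm{Id}$ along the segment from $\theta$ to $w$, together with $u_k/x_k\le1$. This gives $\mu|u|^2\le|y||u|+C$, so $|u|\le Cn^{1/20}$.

By (11) and (13), $|\Pi(\kappa_k/x_k)_k|\le Cn^{1/20}$. This bounds the differences between the numbers $\kappa_k/x_k$. The largest weight is at least $1/K$, so one of these numbers is at most $Ct$. Hence $1/x_k\le Cn^{1/20}$ for every $k$.

It follows that $Np_k\ge Nw_k-C\ge cn^{9/20}$. By (12), $(\kappa_k-\kappa)/x_k=O(n^{-2/5})$. Equations (11) and (13) now give

$$
\Gamma_{\theta,t}(u)=y+O(n^{-2/5}),\qquad
\Gamma_{\theta,t}(u):=I_\theta u-\frac\kappa\omega\,\Pi\Big(\frac1{u_k+\theta_k/t}\Big)_k . \tag{14}
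$$

*Step 3: the map $M$.* The map $\Gamma_{\theta,t}$ is the gradient of

$$
\tfrac12u^\top I_\theta u-\frac\kappa\omega\sum_k\log(u_k+\theta_k/t)
$$

on the open simplex $\{u\in T:u_k+\theta_k/t>0\text{ for all }k\}$. This function is $2\mu$-strongly convex and tends to infinity at the boundary. Thus $\Gamma_{\theta,t}$ is a diffeomorphism onto $T$ with a $(2\mu)^{-1}$-Lipschitz inverse. Define

$$
M_{\theta,t}(v)=\Gamma_{\theta,t}^{-1}\big(I_\theta^{1/2}v\big).
$$

With $\lambda(\theta)=(\theta,I_\theta^{1/2})$, the graph of $M$ is given by polynomial equations and inequalities in $(\lambda,t,v,u)$. Hence $M$ is tame.

Apply the two arguments of Step 2 to the equation $\Gamma_{\theta,t}(u)=I_\theta^{1/2}v$. For $t\le1$ they give $|u|\le C(1+|v|)$ and $1/x_k\le C(1+|v|)$. Therefore

$$
\|DM_{\theta,t}(v)^{-1}\|=\Big\|I_\theta^{-1/2}\Big(I_\theta+\frac\kappa\omega\,\Pi\operatorname{diag}(x_k^{-2})\Pi\Big)\Big\|\le C(1+|v|)^2,
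$$

which proves (3).

Finally, put $\xi_\theta=I_\theta^{-1/2}s_\theta$. By (14), outside an event of probability $Cn^{-1/10}$,

$$
t_b^{-1}(\hat\theta_b-\theta)=M_{\theta,t_b}\big(t_b^{-1}Q_b\xi_\theta\big)+O(n^{-2/5}),\qquad b=0,\dots,B.
$$

The maps $M_{\theta,t}$ are uniformly Lipschitz, so Lemma 1 gives (2). ∎
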